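\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\Mphi}{\mathbb M_{\phi}}

\title{A Short Proof of the Cost-per-Cycle Optimality Condition for Finite
MDPs, with a Corrected Form under Temporal Logic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the condition of Ding, Smith, Belta
and Rus for a policy to minimize the average cost per cycle in a finite Markov
Decision Process (MDP) with positive costs. A multiplicative form of their
Bellman equation yields nonnegative supermartingales that bound the cost from
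both sides, so no reduction to an average cost per stage problem is needed.
The same estimate proves their theorem on policies that satisfy a Linear
Temporal Logic (LTL) formula almost surely, even with zero costs allowed,
under a premise that their proof takes for granted: such policies end in
accepting components that can each be reached with probability one. A
four-state example shows that the printed theorem is false without this
premise. For positive costs we also recover, without the premise, the formula
of Svore\v{n}ov\'a, \v{C}ern\'a and Belta for the optimal cost.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In this paper, we revisit the control of a finite Markov Decision Process
(MDP) that has to repeat a task forever, as a robot does when it gathers and
uploads data. The mission is a Linear Temporal Logic (LTL) formula, and
performance is the average cost per cycle (ACPC), where a cycle ends whenever
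a designated proposition holds.

Ding, Smith, Belta and Rus \cite{DSBR} posed this problem and gave a
sufficient condition for optimality in the form of a Bellman equation. Their
main result has an unconstrained part \cite[Prop.~IV.11]{DSBR} and a part with
the LTL constraint \cite[Prop.~V.4]{DSBR}. The proof passes to the chain of
successive cycle completions. It uses seven preparatory propositions, the
optimality theory for the average cost per stage (ACPS), and the theory of
stochastic shortest paths. (The journal version \cite{DSBR14} concerns
policies that maximize the satisfaction probability. Our comments refer to
\cite{DSBR} only.) The closest later work is by Svore\v{n}ov\'a, \v{C}ern\'a
and Belta \cite{SCB}, who solve the synthesis problem in general. They too
reduce to ACPS, by eliminating states until an MDP remains whose actions are
partial policies.

Ratio criteria have also been treated in other ways. Von Essen and Jobstmann
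\cite{EJ} minimize the expectation of a pathwise limiting ratio, adapting a
theorem of Gimbert \cite{Gimbert}. Chen \emph{et al.} \cite{Chen} use
fractional programming and perturbation analysis when the denominator grows at
every stage. The Bellman equation itself has the form familiar from
semi-Markov control \cite{Ross}, with holding times that may vanish. The
classical way to use such an equation is to sum its slack along the path
\cite{Mandl}; see \cite{BMSS} for a recent treatment of the per-stage case.
Summing compares the expected cost with the expected number of cycles. The
ACPC, however, is the expectation of an unbounded ratio, and that route needs
a further law of large numbers and a uniform integrability argument.

Our contribution is to multiply along the path instead of summing. The
inequality $1+x\le e^x$ turns the Bellman equation into a nonnegative
supermartingale, and a change of sign in one parameter exchanges the lower and
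the upper bound. This gives a single pathwise estimate
(Prop.~\ref{prop:key}), valid for every policy, whose random error term is
integrable and does not grow with time. Dividing it by the number of cycles
proves both parts of the result. Product supermartingales are an old device,
going back to Ville \cite{Ville}, but we have not seen them used for this
criterion.

The unconstrained part is proved as stated in \cite{DSBR}, where costs are
positive, and against a larger class of policies (Thm.~\ref{thm:free}). The
LTL part cannot be proved exactly as printed, because it is false. Its
original proof asserts that every policy satisfying the formula almost surely
enters one fixed accepting component with probability one, whereas a policy
may divide its probability among several. We prove the printed conclusion
under a weaker form of that assertion (Thm.~\ref{thm:main}). For positive
costs we also determine exactly when the conclusion holds, by deriving the
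general formula of \cite{SCB} from the same estimate
(Prop.~\ref{prop:value}). We do not analyze the policy iteration algorithm of
\cite{DSBR}.

Sec.~\ref{sec:prelim} and Sec.~\ref{sec:problem} fix the notation and the
problem. Sec.~\ref{sec:acpc} contains the estimate and the unconstrained
theorem, and Sec.~\ref{sec:ltl} adds the LTL constraint. The counterexample is
in Sec.~\ref{sec:case}, and Sec.~\ref{sec:conc} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Linear Temporal Logic}

An LTL formula $\phi$ over a finite set $\Pi$ of atomic propositions defines a
set of infinite words over $2^\Pi$. For instance, $\Box\Diamond\pi$ says that
$\pi$ holds infinitely often. As in \cite{DSBR}, we represent $\phi$ by an
automaton of the following kind that accepts exactly these words (see
\cite{BK}).

\begin{definition}[Rabin Automaton]
A deterministic Rabin automaton has a finite state set $Q$, an initial state
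$q_0$, a transition map $\delta:Q\times2^\Pi\to Q$, and a list of pairs
$(L,K)$ of subsets of $Q$. It accepts a word if, for some listed pair, the run
on that word visits $L$ finitely often and $K$ infinitely often.
\end{definition}

\subsection{Markov Decision Processes and two standard facts}

\begin{definition}[Labeled MDP]
A labeled MDP $\mathcal M$ has a finite state set $S$, an initial state $s_0$,
labels $\mathcal L(i)\subseteq\Pi$, and finite nonempty control sets $U(i)$.
Applying $u\in U(i)$ at state $i$ costs $g(i,u)\ge0$ and leads to $j$ with
probability $P(i,u,j)$.
\end{definition}

The arguments of \cite{DSBR} assume $g>0$; we say so wherever we need it. A
\emph{policy} $M$ chooses the control $u_k$ at stage $k$ from the history
$s_0u_0\ldots s_k$, possibly at random. A \emph{stationary} policy is a map
$\mu$ with $u_k=\mu(s_k)$. We write $E$, or $E^M$, for expectation under $M$,
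and abbreviate ``almost surely'' to a.s. Besides Fatou's lemma and dominated
convergence, we use two elementary facts.

\emph{Ville's inequality} \cite{Ville}. If $(Z_N)$ is a nonnegative
supermartingale with $Z_0=1$, then $\Pr\{\sup_N Z_N>x\}\le1/x$ for $x>0$. (Stop
the process when it first exceeds $x$.)

\emph{Reachability} \cite[Ch.~10]{BK}. For each $B\subseteq S$, a single
stationary policy reaches $B$ a.s.\ from every state from which some policy
does. Under a stationary policy, an a.s.\ finite hitting time has finite mean,
since $S$ is finite.

\section{Problem Formulation}
\label{sec:problem}

Let $\phi=\Box\Diamond\pi\wedge\psi$, with $\pi\in\Pi$ and $\psi$ any LTL
formula. The set $\Mphi$ of policies under which $\phi$ holds a.s.\ is assumed
to be nonempty. Let $S_\pi$ be the set of states labeled with $\pi$, and let
$c$ be its indicator function. The total cost and the cycle index at stage $N$
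are
\[
G_N=\sum_{k=0}^{N}g(s_k,u_k),\qquad C_N=1+\sum_{k=1}^{N}c(s_k).
\]
Note that $C_N\to\infty$ a.s.\ under every policy in $\Mphi$.

\begin{problem}[\cite{DSBR}]
\label{prob:main}
Minimize the ACPC
\[
J(M)=\limsup_{N\to\infty}E^M\{G_N/C_N\}
\]
over $M\in\Mphi$. We denote the infimum by $J^\star$.
\end{problem}

\section{Bounding the average cost per cycle}
\label{sec:acpc}

\subsection{The optimality condition}

Given $\lambda\ge0$ and $h:S\to\mathbb R$, define the \emph{slack}
\[
d(i,u)=g(i,u)-h(i)+\sum_jP(i,u,j)\big[h(j)-\lambda c(j)\big].
\]
This is the per-cycle version of Mandl's discrepancy function \cite{Mandl}. A
stationary policy is \emph{proper} if it can reach $S_\pi$ from every state.
It then visits $S_\pi$ infinitely often a.s.

\begin{definition}[Certificate]
\label{def:cert}
A triple $(\mu,\lambda,h)$ is a certificate if $\mu$ is proper, $\lambda\ge0$,
and $d(i,u)\ge0=d(i,\mu(i))$ for all $i\in S$ and $u\in U(i)$.
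\end{definition}

The hypothesis of \cite{DSBR} is that a proper policy $\mu$ has an ACPC
gain-bias pair $(\lambda\mathbf 1,h)$ such that, for all $i$,
\begin{multline}
\label{eq:bellman}
\lambda+h(i)=\min_{u\in U(i)}\Big[g(i,u)+\sum_jP(i,u,j)h(j)\\
+\lambda\sum_{j\notin S_\pi}P(i,u,j)\Big].
\end{multline}
Such a triple is a certificate. Indeed, \eqref{eq:bellman} says that
$\min_ud(i,u)=0$. The gain-bias pair is by definition that of the chain
observed at its visits to $S_\pi$. Thus $\lambda\ge0$, and with
$\tau=\min\{k\ge1:s_k\in S_\pi\}$,
\[
\lambda+h(i)=E^\mu\Big\{\sum_{k<\tau}g(s_k,u_k)+h(s_\tau)\,\Big|\,s_0=i\Big\}.
\]
Given $s_1=j$, the terms after $g(i,\mu(i))$ have mean $h(j)$ if $j\in S_\pi$,
and $\lambda+h(j)$ otherwise. Hence $d(i,\mu(i))=0$.

\subsection{Comparing cost with the number of cycles}

Let $T_N^-$ and $T_N^+$ count the stages $k<N$ at which $d(s_k,u_k)$ is
negative and positive, respectively. The next proposition shows that, apart
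from these stages, the total cost is close to $\lambda$ times the number of
cycles.

\begin{proposition}
\label{prop:key}
Fix any $\lambda\ge0$, any $h$, any policy, and $\varepsilon>0$. There are a
constant $b\ge0$ and an integrable random variable $W\ge0$ such that a.s., for
all $N$,
\begin{align}
G_N&\ge(\lambda-\varepsilon)C_N-W-bT_N^-,\label{eq:lower}\\
G_N&\le(\lambda+\varepsilon)C_N+W+bT_N^+.\label{eq:upper}
\end{align}
\end{proposition}

\begin{proof}
Adding a constant to $h$ does not change $d$, so assume $0\le h\le H$. Take a
real $t$, of either sign, with $|t|>\lambda+H$, and put $f=1-h/t>0$. Whenever
$t\,d(i,u)\ge0$,
\begin{align}
\sum_jP(i,u,j)&\,f(j)\,(1+\lambda/t)^{c(j)}\nonumber\\
&\le\sum_jP(i,u,j)\big[f(j)+\lambda c(j)/t\big]\nonumber\\
&=f(i)+\big[g(i,u)-d(i,u)\big]/t\nonumber\\
&\le f(i)\Big[1+\frac{g(i,u)}{t-h(i)}\Big]\nonumber\\
&\le f(i)\,e^{g(i,u)/(t-H)}.\label{eq:step}
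\end{align}
The first inequality drops $-\lambda c(j)h(j)/t^2$, and the second drops
$-d(i,u)/t$. The third uses $1+x\le e^x$ and $1/(t-h(i))\le1/(t-H)$, which
holds for both signs of $t$.

By \eqref{eq:step}, the positive factor
\[
\rho_k=\frac{f(s_{k+1})}{f(s_k)}\,(1+\lambda/t)^{c(s_{k+1})}\,
e^{-g(s_k,u_k)/(t-H)}
\]
has conditional mean at most $1$ given $s_0u_0\ldots s_ku_k$, provided that
$t\,d(s_k,u_k)\ge0$. The product $Z_N$ of the $\rho_k$ over the stages $k<N$
with this property is therefore a supermartingale with $Z_0=1$. By Ville's
inequality, $V=\sup_N\log Z_N\ge0$ satisfies $\Pr\{V>y\}\le e^{-y}$, so
$E\{V\}\le1$.

Put $\lambda_t=(t-H)\log(1+\lambda/t)$. The values of $f$ telescope, so
$\sum_{k<N}\log\rho_k$ differs from $(\lambda_tC_N-G_N)/(t-H)$ by a bounded
amount. Each term $\log\rho_k$ is bounded as well. Hence, for a constant $a$
that depends on $t$ but not on $N$ or the path,
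\[
\frac{\lambda_tC_N-G_N}{t-H}\le V+a+aT_N,
\]
where $T_N$ is the number of factors left out of $Z_N$. This number is $T_N^-$
if $t>0$, and $T_N^+$ if $t<0$. Multiply by $|t-H|$, and note that
$\lambda_t\to\lambda$ as $|t|\to\infty$. A large positive $t$ gives
\eqref{eq:lower} and a large negative $t$ gives \eqref{eq:upper}; take the
larger of the two values of $W$ and of $b$.
\end{proof}

We now divide by $C_N$.

\begin{proposition}
\label{prop:limits}
For any $\lambda\ge0$, any $h$ and any policy $M$:

(a) $\liminf_NG_N/C_N\ge\lambda$ on almost every path on which
$C_N\to\infty$ and $d(s_k,u_k)\ge0$ for all large $k$.

(b) If a.s.\ $C_N\to\infty$ and $d(s_k,u_k)=0$ for all $k\ge T$, where
$E\{T\}<\infty$, then $J(M)=\lambda$.
\end{proposition}

\begin{proof}
On the paths in (a), $T_N^-$ is bounded, so \eqref{eq:lower} with
$\varepsilon=1,\frac12,\frac13,\ldots$ gives the claim. In (b), part (a) and
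Fatou's lemma give $J(M)\ge\lambda$. By \eqref{eq:upper},
\[
E\{G_N/C_N\}\le\lambda+\varepsilon+E\{(W+bT)/C_N\},
\]
and the last term tends to $0$ by dominated convergence.
\end{proof}

This yields \cite[Prop.~IV.11]{DSBR}, without the assumption made there that
the MDP is communicating.

\begin{theorem}
\label{thm:free}
Let $g>0$, and let $(\mu,\lambda,h)$ be a certificate. From every initial
state, $J(\mu)=\lambda\le J(M)$ for all policies $M$.
\end{theorem}

\begin{proof}
Prop.~\ref{prop:limits}(b) with $T=0$ gives $J(\mu)=\lambda$. Under any $M$,
we have $\liminf_NG_N/C_N\ge\lambda$ a.s. This is Prop.~\ref{prop:limits}(a)
when $C_N\to\infty$, and otherwise $G_N/C_N\to\infty$ because $g>0$. Apply
Fatou's lemma.
\end{proof}

\section{Proving optimality under LTL constraints}
\label{sec:ltl}

\subsection{The product MDP and its end components}

\begin{definition}[Product MDP]
The product of $\mathcal M$ with the automaton for $\phi$ starts at
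$(s_0,q_0)$. A control $u\in U(s)$ moves it from $(s,q)$ to
$(s',\delta(q,\mathcal L(s)))$ with probability $P(s,u,s')$. Costs and
membership in $S_\pi$ are read from the first coordinate, and membership in
$L$ and $K$ from the second. States that no path visits are deleted.
\end{definition}

The history of $\mathcal M$ determines the state of the automaton, so the two
MDPs have the same policies, with the same ACPC. From now on $S$, $P$ and
$s_k$ refer to the product. A path satisfies $\phi$ exactly when, for some
pair $(L,K)$, it visits $L$ finitely often and $K$ infinitely often.

\begin{definition}[End Components]
An end component is a nonempty set $\cC$ of state-control pairs whose set of
states $S_\cC$ is closed and strongly connected under the transitions of
these pairs. It is accepting for $(L,K)$ if $S_\cC\cap L=\emptyset$ and
$K_\cC:=S_\cC\cap K\neq\emptyset$. An accepting maximal end component (AMEC)
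is one that is maximal among those accepting for a given pair. A path
\emph{ends in} $\cC$ if $(s_k,u_k)\in\cC$ for all large $k$.
\end{definition}

The following fact is standard \cite{deAlfaro,BK}. We include its proof for
completeness.

\begin{proposition}
\label{prop:ec}
Under any $M\in\Mphi$, almost every path ends in some AMEC. Moreover, almost
every path whose states eventually stay in $S_\cC$, for an AMEC $\cC$, ends in
$\cC$.
\end{proposition}

\begin{proof}
Let $\mathcal E$ be the set of pairs used infinitely often. If
$P(i,u,j)=p>0$, the probability that, from a given stage on, $(i,u)$ is used
$m$ times without leading to $j$ is at most $(1-p)^m$. So $\mathcal E$ is
a.s.\ closed. It is strongly connected, since a tail of the path uses only its
pairs and returns to each of them. It is accepting because $\phi$ holds, so it
lies in an AMEC. If $S_{\mathcal E}\subseteq S_\cC$, then
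$\mathcal E\cup\cC$ is an end component with the same states as $\cC$, and
maximality gives $\mathcal E\subseteq\cC$.
\end{proof}

An AMEC $\cC$ is itself an MDP, so it may have a certificate
$(\mu_\cC,\lambda_\cC,h_\cC)$. In that case extend $h_\cC$ by zero to $S$. As
$S_\cC$ is closed, the resulting slack $d_\cC$ is unchanged on the pairs of
$\cC$. Prop.~\ref{prop:limits}(a) then shows that, under any $M\in\Mphi$,
\begin{equation}
\label{eq:ends}
\liminf_NG_N/C_N\ge\lambda_\cC\quad\text{a.s.\ on paths ending in }\cC.
\end{equation}

\subsection{The optimality theorem}

Following \cite{DSBR}, call an AMEC $\cC$ \emph{reachable} if some policy
reaches $S_\cC$ from the initial state with probability one, and let $\cA$ be
the set of reachable AMECs. For $\cC\in\cA$ with a certificate, let
$\mu^\star_\cC$ equal $\mu_\cC$ on $S_\cC$, and elsewhere any stationary
policy that reaches $S_\cC$ a.s.\ from the initial state. The premise
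mentioned in Sec.~\ref{sec:intro} is:
\begin{itemize}
\item[(R)] Under every $M\in\Mphi$, almost every path ends in a member of
$\cA$, which may depend on the path.
\end{itemize}
The proof of \cite[Prop.~V.4]{DSBR} opens by asserting that each $M\in\Mphi$
a.s.\ enters, and remains in, $S_\cC$ for one fixed $\cC\in\cA$. By
Prop.~\ref{prop:ec}, that assertion implies (R). By the same proposition, (R)
holds whenever all AMECs are reachable, and in particular when there is only
one.

\begin{theorem}
\label{thm:main}
Let $g\ge0$ and $\cA\neq\emptyset$. Suppose that for each $\cC\in\cA$,
(i)~$\cC$ has a certificate $(\mu_\cC,\lambda_\cC,h_\cC)$, and (ii)~every
recurrent class of $\mu_\cC$ meets $K_\cC$. Let $\cC^\star$ attain
$\lambda^\star=\min_{\cC\in\cA}\lambda_\cC$. Then:

(a) $\mu^\star_\cC\in\Mphi$ and $J(\mu^\star_\cC)=\lambda_\cC$ for each
$\cC\in\cA$.

(b) $J(M)\ge\lambda^\star$ for every $M\in\Mphi$ under which almost every path
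ends in a member of $\cA$.

In particular, if (R) holds, then $J^\star=\lambda^\star$ and
$\mu^\star_{\cC^\star}$ solves Prob.~\ref{prob:main}.
\end{theorem}

\begin{proof}
Under $\mu^\star_\cC$, the time $T$ of entry into $S_\cC$ has finite mean.
From then on the path stays in $S_\cC$ and follows $\mu_\cC$, so it avoids $L$
and has $d_\cC(s_k,u_k)=0$. By (ii) it a.s.\ visits $K_\cC$ infinitely often.
Hence $\mu^\star_\cC\in\Mphi$, and Prop.~\ref{prop:limits}(b) gives (a). Part
(b) follows from \eqref{eq:ends} and Fatou's lemma.
\end{proof}

This completes the proof of the main result.

\subsection{Removing conditions (R) and (ii)}

It remains to say what is true when (R) fails. The answer is due to
\cite{SCB}, and we show that it also follows from Prop.~\ref{prop:key}. As in
\cite{CD,SCB}, condition (ii) is replaced by increasingly rare visits to
$K_\cC$.

Let $\cC$ be an AMEC with a certificate, and let $\nu_\cC$ be a stationary
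policy on $\cC$ that reaches $K_\cC$ a.s.\ from every state (choose controls
that begin shortest paths to $K_\cC$). To \emph{commit} to $\cC$ at a state of
$S_\cC$ means to follow $\mu_\cC$ from then on, with one exception. Whenever a
step of $\mu_\cC$ raises the cycle index to a square $n^2$, follow $\nu_\cC$
until the path is in $K_\cC$, and then resume $\mu_\cC$.

\begin{proposition}
\label{prop:commit}
Suppose that, at a stopping time $T$ with $E\{T\}<\infty$, a policy $M$
commits to an AMEC $\mathcal D$ that has a certificate and is chosen from the
history. Then $M\in\Mphi$ and $J(M)=E\{\lambda_{\mathcal D}\}$.
\end{proposition}

\begin{proof}
Let $\tau_n$ be the length of the detour begun at index $n^2$, or $0$ if there
is none. The means $E\{\tau_n\}$ are uniformly bounded. Since detours end and
$\mu_{\mathcal D}$ is proper, a.s.\ infinitely many detours occur. Hence
$M\in\Mphi$, and \eqref{eq:ends} and Fatou's lemma give
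$J(M)\ge E\{\lambda_{\mathcal D}\}$.

From stage $T$ on, $d_{\mathcal D}$ vanishes outside the detours. Applying
\eqref{eq:upper} to each of the finitely many possible values of $\mathcal D$,
and taking the largest $W$ and $b$, we get
\[
\frac{G_N}{C_N}\le\lambda_{\mathcal D}+\varepsilon+\frac{W+bT}{C_N}
+b\sum_{n\ge1}\frac{\tau_n}{\max(n^2,C_N)}.
\]
Since $\sum_nE\{\tau_n\}/n^2<\infty$, the last two terms tend to $0$ in mean
by dominated convergence.
\end{proof}

\begin{proposition}
\label{prop:value}
Suppose that every AMEC has a certificate. Let $\Lambda$ be the least
$\lambda_\cC$ among the AMECs in which the path ends. Then
\[
J^\star=\inf_{M\in\Mphi}E^M\{\Lambda\}.
\]
\end{proposition}

\begin{proof}
Let $M\in\Mphi$. Prop.~\ref{prop:ec}, \eqref{eq:ends} and Fatou's lemma give
$J(M)\ge E^M\{\Lambda\}$.

For the converse, let $B$ be the union of the sets $S_\cC$ over all AMECs. Put
$\ell(i)=\min\{\lambda_\cC:i\in S_\cC\}$ on $B$, and
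$\ell(i)=\max_\cC\lambda_\cC$ elsewhere. Follow $M$ for $m$ stages. From the
state then occupied, $B$ can be reached a.s., because $M$ itself reaches it.
Do so with a stationary policy, taking no step if $s_m\in B$, and commit to an
AMEC of least $\lambda_\cC$ that contains the state reached. By
Prop.~\ref{prop:commit}, $J^\star\le E^M\{\ell(s_m)\}$. Now $\ell$ is bounded,
and on almost every path of $M$ we have $\ell(s_m)\le\Lambda$ for all large
$m$. Letting $m\to\infty$ gives $J^\star\le E^M\{\Lambda\}$.
\end{proof}

\begin{remark}[Existence of Certificates]
If $g>0$, every AMEC has a certificate. This is the only place where we use
ACPS theory, and neither theorem above depends on it. In a finite
communicating MDP with real stage costs $r$, the optimal ACPS is a constant
$\gamma$, and some $h$ satisfies
$\gamma+h(i)=\min_u[r(i,u)+\sum_jP(i,u,j)h(j)]$ for all $i$
\cite[Chs.~8--9]{Puterman}.

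Apply this in $\cC$ to $r(i,u)=g(i,u)-\lambda\sum_jP(i,u,j)c(j)$. Then
$\gamma$ is $1$-Lipschitz in $\lambda$ and positive at $\lambda=0$. The set
$S_\cC$ meets $S_\pi$, since a path that enters $\cC$ and tours it forever
satisfies $\phi$. Uniformly random controls thus visit $S_\pi$ with positive
frequency, so $\gamma<0$ for large $\lambda$. At a zero of $\gamma$ we have
$\min_ud(i,u)=0$. Under a minimizing stationary policy, $r$ averages to zero
on each recurrent class. As $g>0$, each class meets $S_\pi$, and the policy is
proper.
\end{remark}

Consequently, for $g>0$ and under the hypotheses of Thm.~\ref{thm:main}, the
conclusion printed in \cite[Prop.~V.4]{DSBR} holds if and only if
$E^M\{\Lambda\}\ge\lambda^\star$ for all $M\in\Mphi$.

\section{Case study}
\label{sec:case}

We show that (R) cannot simply be omitted from Thm.~\ref{thm:main}. Consider
the following MDP with initial state $0$, in which all four states are labeled
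with $\pi$:
\begin{center}
\begin{tabular}{|c|c|l|c|}
\hline
State & Control & Next state & Cost\\
\hline
$0$ & $\alpha$ & $1$ & $1$\\
$0$ & $\beta$ & $2$ or $3$, equally likely & $1$\\
$1$ & $\alpha$ & $1$ & $3$\\
$2$ & $\alpha$ & $2$ & $1$\\
$3$ & $\alpha$ & $3$ & $3$\\
\hline
\end{tabular}
\end{center}
Let $\phi=\Box\Diamond\pi$, which every policy satisfies. Take the automaton
that moves to $q_1$ on reading $\pi$ and to $q_0$ otherwise, with
$L=\emptyset$ and $K=\{q_1\}$. The product is a copy of the MDP, and its AMECs
are the loops at $1$, $2$ and $3$. Their gains are $3$, $1$ and $3$, and their
biases are zero. Each satisfies \eqref{eq:bellman} and condition (ii).

Only the loop at $1$ is reachable with probability one. Thus
\cite[Prop.~V.4]{DSBR} declares $\alpha$ optimal, with cost $3$. However,
$\beta$ has cost $\frac12\cdot1+\frac12\cdot3=2$, which is the value given by
Prop.~\ref{prop:value}. Reading ``reachable'' as ``reachable with positive
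probability'' does not help, since the minimum would then be $1$, which no
policy attains.

\section{Conclusions}
\label{sec:conc}

We have derived the ACPC optimality condition of \cite{DSBR}, for finite MDPs
with positive costs, from the one-step inequality \eqref{eq:step} and Ville's
inequality. The same estimate gives the LTL-constrained theorem for
nonnegative costs under premise (R), which cannot be omitted. For positive
costs it also gives the general optimal value found in \cite{SCB}.

The proof of Prop.~\ref{prop:key} uses the finiteness of the MDP only to bound
$g$ and $h$. It would be interesting to find a counterpart for infinite models
with unbounded bias, as \cite{BMSS} does for the cost per stage.

\end{document}
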